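\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Controlled Branching Brownian Motion with Kinetic Cost:\\
A Sharp Pulled-to-Pushed Transition}
\author{Claude}
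\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a binary branching Brownian motion on the line, normalized to spread at speed one. A controller observes the whole population and chooses the drift of each particle. The reward is the position of the rightmost particle at time $T$, and the kinetic energy of the population is charged at unit price $\kappa$. We prove that there is a critical price $\kappa_c$, with $0.643<\kappa_c<0.766$, on either side of which the value is determined up to a bounded error. For $\kappa>\kappa_c$, the value is $T-\frac32\log T+O(1)$, so that control changes neither the speed nor Bramson's logarithmic correction. For $0<\kappa<\kappa_c$, it is $(1+c(\kappa))T+O(1)$ with $c(\kappa)>0$, and one stationary feedback is optimal up to a constant for all horizons. At $\kappa_c$, we identify the speed but not the correction. The corresponding entropic problem has threshold $1$. As a consequence, a large advance of the front over a long horizon costs at least $30\%$ more in kinetic energy than in relative entropy.
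\end{abstract}

\noindent{\small\textbf{MSC Classification---} 93E20, 60J80, 60J70, 49L12, 35K57.}

\noindent{\small\textbf{Keywords---} Stochastic control, branching Brownian motion, kinetic energy, Bramson correction, phase transition, ergodic Hamilton--Jacobi--Bellman system.}

\section{Introduction}

Branching diffusions describe populations whose members move and reproduce, and one of their most studied features is the front that they form as they invade space. For binary branching Brownian motion (BBM) on the line with branching rate $1/2$, \citet{Br78,Br83} showed that the rightmost particle at time $T$ lies within a tight distance of
\[
m_T:=T-\tfrac32\log(1+T).
\]
The logarithmic delay is characteristic of \emph{pulled} fronts. \emph{Pushed} fronts, in contrast, travel faster than the linear theory predicts and have no such delay \citep[see, e.g.,][]{AHR23,De23}.

The optimal control of branching diffusions goes back to \citet{Us81}, \citet{Ni85} and \citet{Cl18}. The last two works treat costs of product form, for which the problem reduces to one scalar equation. \citet{Oc26} allows costs that depend on the entire configuration, and describes the value through an infinite system of coupled Hamilton--Jacobi--Bellman (HJB) equations; see \citet{EHLT26} for McKean--Vlasov dynamics. Motivated by the Schr\"odinger bridge, \citet{Oc26} singles out the kinetic energy of the population as a running cost, and treats it by an ansatz that is additive over the particles. This leaves open what kinetic energy can achieve when the objective is collective. It also raises the question of whether energy and relative entropy remain interchangeable, as they are for a single diffusion. The entropic problems of \citet{BL21} and \citet{CTT26} may modify the branching as well as the motion, whereas kinetic energy pays only for the motion.

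We answer both questions for the front of one-dimensional binary BBM. Let $v_\kappa(T)$ be the supremum of the expected rightmost position at time $T$ minus $\kappa$ times the expected total kinetic energy. Theorem~\ref{thm:main} provides a critical price $\kappa_c\in(0.643,0.766)$ such that
\[
v_\kappa(T)=
\begin{cases}
T-\frac32\log T+O(1), & \text{for }\kappa>\kappa_c,\\[2pt]
(1+c(\kappa))\,T+O(1),\quad c(\kappa)>0, & \text{for }0<\kappa<\kappa_c,
\end{cases}
\]
as $T\to\infty$. In particular, there is no interval of prices on which control produces an unbounded but sublinear gain. At $\kappa_c$ itself, we only prove $m_T-C\le v_{\kappa_c}(T)\le T$. When energy is replaced by relative entropy, the threshold is $1$. Thus, for $\kappa_c<\kappa<1$, the kinetic and entropic values differ by a term that is linear in $T$.

Known estimates for BBM, combined with Girsanov's theorem, settle only the range $\kappa>1$. To reach $\kappa_c$, we first bound what can be gained from a single particle when the optimal speed equals one. We then extract from an arbitrarily controlled population a few short-lived families, each descending from one particle, and charge every advance of the front to them. Below $\kappa_c$, we work with the HJB system. Its diffusion and duplication terms are nonnegative, which bounds the value of duplicating a particle. By convexity, this also bounds the optimal drift of the particles that lag behind the leader.

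Several ingredients come from other settings. Deriving sharpness from a finite-size criterion is familiar in percolation \citep[see, e.g.,][]{DT16}. Curved barriers for the Bramson correction appear in \citet{Br78}, \citet{Ro13} and \citet{HNRR13}. Following the offspring of the particles that hit a barrier, and then returning them to the bulk, is an idea of \citet{BBS13} and \citet{Ma16}. The semimartingale decomposition of the logarithm of a partition function is standard for directed polymers \citep{CSY03}. Among related problems, \citet{BZ24} control travelling waves of reaction--diffusion equations, \citet{DT25} study a pulled-to-pushed transition for a prescribed rank-based drift, and \citet{TT18} allocate drift among non-branching particles. \citet{Ic13} exhibits a critical parameter for ergodic control in finite dimension. We know of no earlier result on the transition considered here.

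Section~\ref{sec:setting} introduces the model and states the results. Section~\ref{sec:critical} defines and locates the critical price. Sections~\ref{sec:pulled} and~\ref{sec:pushed} treat the pulled and the pushed regime. Three technical proofs are given in the appendices.

\section{Setting}\label{sec:setting}

\subsection{Notation}

\paragraph{Configurations.}
Let $\Nc$ be the set of measures $\lambda=\sum_{i=1}^n\delta_{x_i}$ on $\R$, with $n\ge1$. We identify a function $u$ on $\Nc$ with a sequence of symmetric functions $u_n$ on $\R^n$. We call $u$ convex, or $C^2$, if each $u_n$ is so. We write $\partial_i$ for the derivative in $x_i$, $Du=(\partial_iu)_i$, and
\[
\Delta_iu(\lambda):=u(\lambda+\delta_{x_i})-u(\lambda)
\]
for the effect of duplicating particle $i$.

\paragraph{Maximum and mass.}
For $a>0$, set
\[
M(\lambda):=\max_ix_i,\qquad W^{a}(\lambda):=\sum_ie^{ax_i},\qquad F^{a}(\lambda):=\tfrac1a\log W^{a}(\lambda),
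\]
where the superscript is an index. We call $W:=W^1$ the \emph{mass}, and put $F:=F^1$. The function $F^a$ is nonincreasing in $a$, and $M\le F^a\le M+\frac1a\log n$. The letter $C$ denotes a finite positive constant that may change from line to line. It never depends on the horizon or on the control.

\subsection{Controlled branching Brownian motion}

Particles carry Ulam--Harris labels. To each label $i$, attach a Brownian motion $B^i$ and a Poisson process $Q^i$ of rate $1/2$, all independent. Let $(\Fc_t)$ be their augmented filtration. At a jump of $Q^i$, a living particle $i$ is replaced by two particles $i0$ and $i1$ at its position. Denote by $\Vc_t$ the set of living particles. Given a control $\beta=(\beta^i)_i$, their positions and their kinetic energy are given by
\[
dY^i_t=\beta^i_t\,dt+dB^i_t,\qquad \Ec_t:=\frac12\int_0^t\sum_{i\in\Vc_s}|\beta^i_s|^2\,ds.
\]

\begin{definition}[Admissible control]
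We write $\beta\in\Sc$ if each $\beta^i$ is a real predictable process and $\E[\Ec_t]<\infty$ for all $t$.
\end{definition}

The genealogy does not depend on $\beta$, and $\E|\Vc_t|=|\Vc_0|e^{t/2}$. We work in the moving frame
\[
X^i_t:=Y^i_t-t,\qquad \xi_t:=\sum_{i\in\Vc_t}\delta_{X^i_t},
\]
and abbreviate $M_t:=M(\xi_t)$, $F_t:=F(\xi_t)$, and so on. Unless stated otherwise, $\xi_0=\delta_0$. We write $\E_\lambda$ when $\xi_0=\lambda$, and $\E^0$ when $\beta=0$. By time $t$, the control displaces each particle by at most $(2t\Ec_t)^{1/2}$. Hence $\sup_{s\le t}|M_s|$ and $\sup_{s\le t}|F^a_s|$ are integrable.

\paragraph{Generator.}
For $u\in C^2$, It\^o's formula shows that $u(\xi_t)-\int_0^t\Lb^{\beta_s}u(\xi_s)ds$ is a local martingale, where
\[
\Lb^\beta u:=\sum_i\Big(\tfrac12\partial_{ii}u+(\beta_i-1)\partial_iu+\tfrac12\Delta_iu\Big).
\]
With $w_i:=e^{ax_i}/W^a$, a direct computation gives
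\begin{align}
\Lb^\beta W^a&=\sum_i\Big(\tfrac12(1-a)^2+a\beta_i\Big)e^{ax_i},\label{eq:LW}\\
\Lb^\beta F^a&=\frac a2-1+\sum_i\Big(\beta_iw_i-\frac a2w_i^2+\frac1{2a}\log(1+w_i)\Big).\label{eq:LF}
\end{align}
The local martingale associated with $F^a$ is a true martingale, since its bracket grows at a bounded rate.

\paragraph{Classical estimates.}
We use three known facts. First, without control, $W_t$ is a martingale that tends to $0$ almost surely \citep{LS87}. Second, there is $a_0\in(0,1)$ such that
\begin{equation}\label{eq:Bramson}
\sup_{t\ge0}\E^0\Big[\exp\Big(a\big(M_t+\tfrac32\log(1+t)\big)\Big)\Big]<\infty,\qquad\text{for }-a_0\le a<1.
\end{equation}
Indeed, the median of $M_t$ is $-\frac32\log(1+t)+O(1)$. Both tails around the median are dominated by those of the critical travelling wave, which are exponential on the left and of order $xe^{-x}$ on the right \citep{Br78,Br83}. Third, for a nonnegative measurable functional $\Phi$ of the labelled trajectory on $[0,t]$,
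\begin{equation}\label{eq:entropy}
\E[\Phi]\le\E[\Ec_t]+\log\E^0\big[e^\Phi\big],\qquad\text{for }\beta\in\Sc.
\end{equation}
This follows from the variational formula of \citet{BD98}, applied conditionally on the genealogy, together with Jensen's inequality.

\paragraph{Restarting from one particle.}
Let $\sigma$ be a stopping time and $i\in\Vc_\sigma$ an $\Fc_\sigma$-measurable label. Condition on $\Fc_\sigma$ and on the noises attached to all labels other than $i$ and its descendants. Then $i$ and its descendants form an admissibly controlled BBM started from one particle, and stopping times larger than $\sigma$ become stopping times for it. This is the pseudo-Markov property \citep{CTT16}; see also Appendix~B of \citet{Oc26}. Conversely, any one-particle control can be applied to the descendants of $i$ after $\sigma$.

In particular, we can \emph{iterate} a control $\beta$ with a stopping time $\tau\le t_0$. We run $\beta$ until $\tau$, select the rightmost particle, run a fresh copy of $(\beta,\tau)$ on its descendants alone, and continue in this way. If we stop controlling after $n$ rounds, then by \eqref{eq:Bramson} the resulting process satisfies, for $T\ge nt_0$,
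\begin{equation}\label{eq:iterate}
\E\big[M^{\rm iter}_T\big]\ge n\,\E[M_\tau]-\tfrac32\log(1+T)-C,\qquad \E\big[\Ec^{\rm iter}_T\big]=n\,\E[\Ec_\tau].
\end{equation}

\subsection{Control problem}

For $\kappa>0$ and $T\ge0$, define
\[
v_\kappa(T):=\sup_{\beta\in\Sc}\E\Big[\max_{i\in\Vc_T}Y^i_T-\kappa\Ec_T\Big],\qquad
U_\kappa(T):=v_\kappa(T)-T=\sup_{\beta\in\Sc}\E[M_T-\kappa\Ec_T].
\]
Up to sign, this is the problem of \citet{Oc26} with kinetic running cost and terminal cost $-M$. By truncation, bounded controls give the same supremum, so the precise integrability required of $\beta$ is immaterial.

\begin{theorem}[Sharp transition]\label{thm:main}
There is a constant $\kappa_c$, with
\begin{equation}\label{eq:bounds}
0.643<\frac1{1+\sqrt{1-\log2}}\le\kappa_c\le\frac1{2-\log2}<0.766,
\end{equation}
for which the following statements hold.
\begin{enumerate}[(i)]
\item If $\kappa>\kappa_c$, then $\sup_{T\ge0}|v_\kappa(T)-m_T|<\infty$.
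\item If $0<\kappa<\kappa_c$, there is $c(\kappa)>0$ such that $\sup_{T\ge0}|v_\kappa(T)-(1+c(\kappa))T|<\infty$. Moreover, the ergodic HJB system
\begin{equation}\label{eq:ergodic}
\frac12\sum_i\partial_{ii}\Lambda+\frac{|D\Lambda|^2}{2\kappa}+\frac12\sum_i\Delta_i\Lambda=1+c(\kappa)\qquad\text{on }\Nc
\end{equation}
has a convex $C^2$ solution $\Lambda$, with $\partial_i\Lambda\ge0$ and $\sum_i\partial_i\Lambda=1$, whose feedback $\beta^i=\partial_i\Lambda/\kappa$ earns at least $v_\kappa(T)-C$ for every $T$.
\item If $\kappa=\kappa_c$, then $m_T-C\le v_\kappa(T)\le T$ for every $T$.
\end{enumerate}
\end{theorem}

The transition is also visible in the energy of nearly optimal controls, and $1/\kappa_c$ is the asymptotic energy per unit of distance. To state this, let
\[
\mathfrak e_T(x):=\inf\Big\{\E[\Ec_T]\;:\;\beta\in\Sc,\ \E\big[\max_{i\in\Vc_T}Y^i_T\big]\ge m_T+x\Big\}.
\]

\begin{corollary}\label{cor:energy}
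\begin{enumerate}[(i)]
\item Consider any control earning at least $v_\kappa(T)-1$. If $\kappa>\kappa_c$, then $\E[\Ec_T]+\E|\max_iY^i_T-m_T|\le C$. If $0<\kappa<\kappa_c$, then $T/C-C\le\E[\Ec_T]\le C(1+T)$. Here $C$ depends only on $\kappa$.
\item Both $x^{-1}\liminf_{T\to\infty}\mathfrak e_T(x)$ and $x^{-1}\limsup_{T\to\infty}\mathfrak e_T(x)$ tend to $1/\kappa_c$ as $x\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Using the same control at another price $\kappa'$ gives $(\kappa-\kappa')\E[\Ec_T]\le v_{\kappa'}(T)-v_\kappa(T)+1$. For $\kappa>\kappa_c$, take $\kappa'\in(\kappa_c,\kappa)$, and then apply \eqref{eq:entropy} to $\Phi=a_0|\max_iY^i_T-m_T|$. For $\kappa<\kappa_c$, take $\kappa'=\kappa_c$ and $\kappa'=\kappa/2$.

(ii) For $\kappa>\kappa_c$, Theorem~\ref{thm:main}(i) gives $x\le\kappa\,\mathfrak e_T(x)+C$. For $\kappa<\kappa_c$, part (ii) of the theorem provides $t_0$ and $\beta$ with $\E[M_{t_0}]>\kappa\E[\Ec_{t_0}]$. Then \eqref{eq:iterate} yields $\limsup_T\mathfrak e_T(x)\le x/\kappa+C$ for $x\ge0$. Let $\kappa\to\kappa_c$ in both bounds.
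\end{proof}

\begin{remark}[The entropic problem]\label{rmk:entropy}
Suppose that one may choose any law for the trajectory, and pays $\kappa$ times its relative entropy with respect to uncontrolled BBM. The value is then $\kappa\log\E^0[\exp(\max_iY^i_T/\kappa)]$. For $\kappa>1$, it equals $m_T+O(1)$ by \eqref{eq:Bramson}. For $\kappa<1$, it equals $\frac12(\kappa+\kappa^{-1})T+o(T)$ by \eqref{eq:LW} and the large deviation estimate of \citet{CR88}. The entropic analogue of the limit in Corollary~\ref{cor:energy}(ii) is $1$: use \eqref{eq:Bramson} for one bound, and condition on $\{\max_iY^i_T\ge m_T+x\}$ for the other. By comparison, $1/\kappa_c\ge2-\log2>1.3$.
\end{remark}

\begin{remark}[Normalization]
For branching rate $\gamma>0$ and volatility $\sigma>0$, Brownian scaling reduces the problem to the one above. The critical price becomes $\kappa_c/(\sigma\sqrt{2\gamma})$.
\end{remark}

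\section{The critical price}\label{sec:critical}

\subsection{Definition and upper bound}

On $[0,1]$, we have $w-\log(1+w)\ge(1-\log2)w^2$. Maximizing over $\beta$ in \eqref{eq:LF}, with $a=1$, we obtain
\begin{equation}\label{eq:Fdrift}
\Lb^\beta F-\frac\kappa2|\beta|^2\le\frac12\Big(\frac1\kappa-(2-\log2)\Big)\sum_iw_i^2.
\end{equation}
Since $M\le F$, it follows that
\begin{equation}\label{eq:apriori}
\E_\lambda[M_t-\kappa\Ec_t]\le F(\lambda)+\frac t{2\kappa},\qquad\text{for }\lambda\in\Nc,\ \beta\in\Sc.
\end{equation}
The zero control gives $U_\kappa(T)\ge-\frac32\log(1+T)-C$. Restarting from the rightmost particle gives $U_\kappa(T+S)\ge U_\kappa(T)+U_\kappa(S)$. By Fekete's lemma,
\begin{equation}\label{eq:c}
c(\kappa):=\lim_{T\to\infty}\frac{U_\kappa(T)}T=\sup_{T>0}\frac{U_\kappa(T)}T\in\Big[0,\frac1{2\kappa}\Big].
\end{equation}
As a supremum of nonincreasing affine functions, $c$ is nonincreasing and convex, hence continuous on $(0,\infty)$. We define
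\[
\kappa_c:=\inf\{\kappa>0:\ c(\kappa)=0\}.
\]
The right-hand side of \eqref{eq:Fdrift} is nonpositive for $\kappa\ge1/(2-\log2)$, which proves the upper bound in \eqref{eq:bounds}.

\subsection{A finite-size criterion and the lower bound}

The next lemma says that, by waiting, one can convert the logarithm of the mass into a position at a bounded loss. Its proof is in Appendix~\ref{app:stopping}.

\begin{lemma}\label{lem:stopping}
There is a stopping rule $\sigma$, given by a measurable functional of the trajectory, such that
\[
\liminf_{t\to\infty}\E^0_\lambda[M_{\sigma\wedge t}]>F(\lambda)-4,\qquad\text{for every }\lambda\in\Nc.
\]
\end{lemma}

\begin{proposition}[Finite-size criterion]\label{prop:criterion}
Suppose that $c(\kappa)=0$ and $\xi_0=\delta_0$. Then, for every $\beta\in\Sc$ and every bounded stopping time $\tau$,
\[
\E[F_\tau]\le\kappa\,\E[\Ec_\tau]+4.
\]
\end{proposition}

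\begin{proof}
First, $\E[M_\tau-\kappa\Ec_\tau]\le0$ for all such $(\beta,\tau)$. Otherwise, \eqref{eq:iterate} with $T=nt_0$ would give $U_\kappa(T)>0$ for large $n$, contradicting \eqref{eq:c}.

Let $A_n$ be the event that $\E^0_\lambda[M_{\sigma\wedge n}]\ge F(\lambda)-4$ at $\lambda=\xi_\tau$. Switch off the control at $\tau$. On $A_n$, wait for the additional time $\sigma\wedge n$; otherwise, stop at once. The first inequality, applied to this strategy, gives
\[
\E\big[(F_\tau-4)\1_{A_n}+M_\tau\1_{A_n^c}-\kappa\Ec_\tau\big]\le0.
\]
By Lemma~\ref{lem:stopping}, $\1_{A_n}\to1$ almost surely. We conclude by dominated convergence.
\end{proof}

Now let $\kappa<1$, and take $a=1/\kappa$ and the feedback $\beta_i=w_i/\kappa$ in \eqref{eq:LF}. Since $\log(1+w)\ge w\log2$ on $[0,1]$,
\[
\Lb^\beta F^a-\frac\kappa2|\beta|^2=\frac1{2\kappa}-1+\frac\kappa2\sum_i\log(1+w_i)\ge\frac1{2\kappa}-1+\frac{\kappa\log2}2.
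\]
The last expression is positive for $\kappa<1/(1+\sqrt{1-\log2})$. As $F\ge F^a$, the quantity $\E[F_T-\kappa\Ec_T]$ then tends to infinity, and Proposition~\ref{prop:criterion} forces $c(\kappa)>0$. This completes the proof of \eqref{eq:bounds}. In particular $\kappa_c>0$, so $c(\kappa_c)=0$ by continuity, and Theorem~\ref{thm:main}(iii) follows from \eqref{eq:c}.

\section{The pulled regime}\label{sec:pulled}

The lower bound in Theorem~\ref{thm:main}(i) is given by the zero control. The upper bound is the following inequality.

\begin{proposition}\label{prop:pulled}
For every $\kappa>\kappa_c$, there is $C$ such that
\[
\E[M_T]\le-\tfrac32\log(1+T)+\kappa\,\E[\Ec_T]+C,\qquad\text{for all }T\ge0,\ \beta\in\Sc.
\]
\end{proposition}

\subsection{A weight adapted to the logarithmic barrier}

For a large constant $s\ge1$ and $t\in[0,T]$, put
\[
r(t):=T+s-t,\qquad \ell(t):=\frac32\log\frac{r(t)}{r(0)}.
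\]
The depth of a particle below the curve $y+\ell$ is $z=y+\ell(t)-X^i_t$. It satisfies $dz=(1-\frac3{2r}-\beta^i)dt-dB^i$. Taking branching into account, a particle of weight $h(r,z)$ contributes $\Ac h-\beta^i\partial_zh$ to the drift of the total weight, where
\[
\Ac h:=-\partial_rh+\frac12\partial_{zz}h+\Big(1-\frac3{2r}\Big)\partial_zh+\frac12h.
\]
We need a weight that can be increased only by spending energy near the curve. It is constructed in Appendix~\ref{app:weight}.

\begin{lemma}\label{lem:weight}
Fix $z_*>0$. For all sufficiently large $s$, there is a smooth function $h:[s,\infty)\times[0,\infty)\to(0,1]$ such that
\begin{enumerate}[(i)]
\item $h(r,0)=1$ and $\partial_zh\le-h/5$;
\item $h(r,z)\le4e^{-z}$, for $0\le z\le z_*$;
\item $\Ac h-b\,\partial_zh\le25\,b^2e^{-z/4}$, for every $b\in\R$.
\end{enumerate}
\end{lemma}

We extend $h$ by the value $1$ for $z<0$.

\subsection{Proof of Proposition~\ref{prop:pulled}}

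\emph{Step 1: Families and constants.}
Fix a large $L$, and set
\[
K:=\lceil\sqrt L\,\rceil,\qquad R:=L+K+\log(8L).
\]
A \emph{family} founded by a particle at position $x$ consists of this particle and its later descendants. Its relative mass is the sum of $e^{X^i-x}$ over its living members. Given constants $t_0$ and $d_0$, the family ends as soon as one of the following events occurs:
\begin{itemize}
\item it \emph{dissolves}, when its relative mass falls to $1/16$;
\item it \emph{succeeds}, when its relative mass reaches or exceeds $e^L$;
\item it is \emph{irregular}, when its age reaches $t_0$ or one of its members falls to $x-d_0$.
\end{itemize}
Ties are counted as irregular. Since $W_t\to0$ without control, we can choose $t_0$, and then $d_0$, so that an uncontrolled family is irregular with probability at most $e^{-L^2}$. Finally, choose $s$ so that Lemma~\ref{lem:weight} holds with $z_*=d_0+R$, and so that $3t_0/(2s)\le\log2$. Then $\ell$ decreases by at most $\log2$ during the life of a family. All these constants depend only on $L$.

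\medskip\noindent
\emph{Step 2: A ladder of curves.}
Fix $T$ and $\beta$. For $k\ge0$, define
\[
H^k_t:=\sum_{i\in\Vc_t}h\big(r(t),\,kR+\ell(t)-X^i_t\big),\qquad\tau_k:=\inf\{t\le T:\ H^k_t\ge1\},
\]
with $\inf\emptyset=\infty$. We have $0=\tau_0\le\tau_1\le\cdots$. Before $\tau_k$, every particle is strictly below $kR+\ell$. If $\tau_k\le T$, then at time $\tau_k$ no particle is above this curve and $1\le H^k_{\tau_k}\le2$, since a birth adds at most $1$. In particular,
\begin{equation}\label{eq:ladder}
M_T\le\ell(T)+R\Big(1+\sum_{k\ge1}\1_{\tau_k\le T}\Big).
\end{equation}
Set $q_k:=\P(\tau_k\le T)$ and $e_k:=\E[\Ec_{\tau_{k+1}\wedge T}-\Ec_{\tau_k\wedge T}]$. In Steps 3 and 4, we prove that
\begin{equation}\label{eq:onestep}
L\,q_{k+1}\le\kappa_L\,e_k+36\,q_k,\qquad\text{where }\kappa_L:=\kappa_c+\frac1L+\frac{4500}K.
\end{equation}

\medskip\noindent
\emph{Step 3: Few families are founded.}
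Fix $k$. We work on $\{\tau_k\le T\}$, and set all the variables below to zero outside this event. For $j\in\{1,\dots,K\}$, call the curve $kR+j+\ell$ the \emph{gate}. At time $\tau_k$, declare all particles \emph{free}. Children of free particles are free. A free particle that hits the gate ceases to be free and founds a family. When a family dissolves, its members become free again. We stop at the time $\theta$, defined as the minimum of $\tau_{k+1}\wedge T$ and the first time that a family succeeds or is irregular. This is only a classification of the particles, and does not change their motion.

Let $N_t$ be the number of families founded by time $t$, and $N'_t\le N_t$ the number that have dissolved. Let $\Pi_t$ be the sum of $h(r(t),z^{i,j}_t)$ over the free particles, where $z^{i,j}_t$ is the depth of $i$ below the gate.

When a family dissolves, its members have depths in $[\log8,d_0]$. By Lemma~\ref{lem:weight}(ii), they add at most $4\cdot2\cdot\frac1{16}=\frac12$ to $\Pi$. There are finitely many particles up to time $T$ and their paths are continuous, so the lower bound on these depths also shows that $N_\theta<\infty$. When a family is founded, $\Pi$ decreases by $1$ and $N$ increases by $1$. Thus neither event increases the nonnegative process $\Pi+N-\frac12N'$, whose value at $\tau_k$ is at most $2$. By Lemma~\ref{lem:weight}(iii), localization and Fatou's lemma,
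\[
\E\big[\Pi_\theta+\tfrac12N_\theta\big]\le2q_k+25\,\E\int_{\tau_k\wedge T}^{\tau_{k+1}\wedge T}\sum_{i\in\Vc_t}|\beta^i_t|^2e^{-z^{i,j}_t/4}\1_{z^{i,j}_t\ge0}\,dt.
\]
The interval of integration does not depend on $j$. Since $\sum_{n\ge0}e^{-n/4}\le5$, the expectations on the right add up to at most $10e_k$ as $j$ ranges over $\{1,\dots,K\}$. We can therefore fix a deterministic $j$ for which
\begin{equation}\label{eq:few}
\E[\Pi_\theta+N_\theta]\le n_k:=4q_k+\frac{500}Ke_k.
\end{equation}

\medskip\noindent
\emph{Step 4: The cost of one step.}
Number the families in order of foundation. Let $\pi_f$ be the probability that family $f$ is founded by time $\theta$. Stop this family at its end or at $\theta$, whichever comes first, and let $\bar e_f$ be the expected energy spent on it until then. A particle belongs to at most one family at a time, so
\[
\sum_f\bar e_f\le e_k,\qquad\sum_f\pi_f=\E[N_\theta]\le n_k.
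\]
The relative mass has no downward jumps. When the family is stopped, its logarithm is therefore at least $-\log16$, and at least $L$ in case of success. Restarting from the founder and applying Proposition~\ref{prop:criterion} at the price $\kappa_c$, we get
\[
L\,\P(f\text{ succeeds by }\theta)\le\kappa_c\bar e_f+7\pi_f.
\]
Next, extend the stopped family with zero control. Apply \eqref{eq:entropy}, conditionally at its foundation, to $\Phi=L^2\1_{\text{irregular}}$. By Step 1, $\E^0[e^\Phi]\le2$, and so
\[
L^2\,\P(f\text{ is irregular by }\theta)\le\bar e_f+\pi_f.
\]
Let $A$ be the event that some family succeeds or is irregular by time $\theta$. Summing over $f$ gives
\begin{equation}\label{eq:A}
L\,\P(A)\le\Big(\kappa_c+\frac1L\Big)e_k+8n_k.
\end{equation}

On $\{\tau_{k+1}\le T\}\setminus A$, we have $\theta=\tau_{k+1}$, and hence $H^{k+1}_\theta\ge1$. The curve $(k+1)R+\ell$ is at least $R-K$ above the gate. By Lemma~\ref{lem:weight}(i), the free particles contribute at most $e^{-(R-K)/5}\Pi_\theta\le\Pi_\theta/L$ to $H^{k+1}_\theta$. Each living family has relative mass less than $e^L$, so its members have depths in $[0,d_0+R]$ below this curve. By Lemma~\ref{lem:weight}(ii), it contributes at most $8e^{L-(R-K)}=1/L$. Thus $\Pi_\theta+N_\theta\ge L$ on this event, which by \eqref{eq:few} has probability at most $n_k/L$. Together with \eqref{eq:A}, this yields
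\[
L\,q_{k+1}\le\Big(\kappa_c+\frac1L\Big)e_k+9n_k,
\]
which is \eqref{eq:onestep}.

\medskip\noindent
\emph{Step 5: Conclusion.}
Sum \eqref{eq:onestep} over $0\le k\le n$, use $q_0=1$, and let $n\to\infty$. For $L>36$, we find
\[
(L-36)\sum_{k\ge1}q_k\le\kappa_L\,\E[\Ec_T]+36.
\]
Since $\ell(T)\le-\frac32\log(1+T)+\frac32\log s$, inequality \eqref{eq:ladder} gives
\[
\E[M_T]\le-\tfrac32\log(1+T)+\frac{R\,\kappa_L}{L-36}\,\E[\Ec_T]+C,
\]
with $C$ depending only on $L$. The coefficient of the energy tends to $\kappa_c$ as $L\to\infty$, so it is smaller than $\kappa$ for $L$ large enough. \qed

\section{The pushed regime}\label{sec:pushed}

Throughout this section, $0<\kappa<\kappa_c$ is fixed and $c:=c(\kappa)>0$. By \eqref{eq:c}, $U_\kappa(T)\le cT$. We construct the feedback that attains this bound up to a constant by the vanishing discount method. Fix $a\in(0,1)$ and $\gamma>0$ such that
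\begin{equation}\label{eq:agamma}
\frac{(1-a)^2}{2a}\le\frac c8,\qquad\gamma\le\min\Big\{a,\frac c{(2+c)^2}\Big\}.
\end{equation}

\subsection{The discounted problem}

For $\eps\in(0,1]$, define
\[
u^\eps(\lambda):=\sup_{\beta\in\Sc}\int_0^\infty\eps e^{-\eps t}\,\E_\lambda[M_t-\kappa\Ec_t]\,dt,\qquad
c_\eps:=\eps u^\eps(\delta_0),\qquad\Lambda^\eps:=u^\eps-u^\eps(\delta_0).
\]
The following properties are proved in Appendix~\ref{app:discount}.

\begin{lemma}\label{lem:discount}
The function $\Lambda^\eps$ is convex and $C^2$, its gradient is a probability vector, and it does not decrease when a particle is added. We have $\Lambda^\eps\ge M$, $u^\eps\le F+1/(2\kappa\eps)$, and $c_\eps\to c$ as $\eps\to0$. Moreover,
\begin{equation}\label{eq:HJB}
\frac12\sum_i\partial_{ii}\Lambda^\eps+\frac{|D\Lambda^\eps|^2}{2\kappa}+\frac12\sum_i\Delta_i\Lambda^\eps=1+c_\eps+\eps(\Lambda^\eps-M).
\end{equation}
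\end{lemma}

From now on, $\eps$ is small enough that $c_\eps\ge c/2$. Consider the feedback $\beta^*_i:=\partial_i\Lambda^\eps/\kappa$, and write $\Lb^*$ for its generator. It is bounded and locally Lipschitz, so it defines an admissible control. Note that
\begin{equation}\label{eq:budget}
\beta^*_i\ge0,\qquad\sum_i\beta^*_i=\frac1\kappa.
\end{equation}

\begin{lemma}\label{lem:apriori}
For $\lambda=\sum_{i=1}^n\delta_{x_i}$, we have
\begin{align}
(M-x_i)\,\partial_i\Lambda^\eps&\le2+\kappa^{-1}+2\eps(F-M),\label{eq:lag}\\
\Lambda^\eps&\le M+(3+\kappa^{-1})\,n,\label{eq:size}\\
\Lb^*e^{-\gamma\Lambda^\eps}&\le-\frac{\gamma c}4\,e^{-\gamma\Lambda^\eps}.\label{eq:expdrift}
\end{align}
\end{lemma}

\begin{proof}
All terms on the left of \eqref{eq:HJB} are nonnegative, and the right-hand side equals $1+\eps(u^\eps-M)$. Hence
\begin{equation}\label{eq:dup}
S:=\sum_i\Delta_i\Lambda^\eps\le2+\kappa^{-1}+2\eps(F-M).
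\end{equation}
By convexity and monotonicity,
\[
(M-x_i)\,\partial_i\Lambda^\eps(\lambda)\le\Lambda^\eps(\lambda-\delta_{x_i}+\delta_M)-\Lambda^\eps(\lambda)\le\Lambda^\eps(\lambda+\delta_M)-\Lambda^\eps(\lambda)\le S,
\]
which proves \eqref{eq:lag}. At $k\delta_0$, inequality \eqref{eq:dup} gives
\[
\Lambda^\eps((k+1)\delta_0)-\Lambda^\eps(k\delta_0)\le\frac{2+\kappa^{-1}+2\log k}k\le3+\kappa^{-1}.
\]
Since $\Lambda^\eps(\lambda)\le M+\Lambda^\eps(n\delta_0)$, we obtain \eqref{eq:size}.

Let $Q\ge0$ be the sum of the first two terms of \eqref{eq:HJB}, and let $S':=\min\{S,2+c\}$. Then $Q+S'/2\ge1+c/2$. Using $\gamma\le1/\kappa$ and the subadditivity of $y\mapsto1-e^{-\gamma y}$, we get
\begin{align*}
e^{\gamma\Lambda^\eps}\Lb^*e^{-\gamma\Lambda^\eps}
&=-\gamma(Q-1)-\frac\gamma2\Big(\frac1\kappa-\gamma\Big)|D\Lambda^\eps|^2-\frac12\sum_i\big(1-e^{-\gamma\Delta_i\Lambda^\eps}\big)\\
&\le-\gamma(Q-1)-\frac12\big(1-e^{-\gamma S'}\big)
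\le-\frac{\gamma c}2+\frac{\gamma^2(2+c)^2}4.
\end{align*}
By \eqref{eq:agamma}, this is at most $-\gamma c/4$.
\end{proof}

\subsection{A bound uniform in the population size}

The main step is to show that no configuration is worth much more than a single particle of the same mass.

\begin{proposition}\label{prop:Harnack}
There is $\Gamma_*<\infty$ such that $\Lambda^\eps\le F+\Gamma_*$ on $\Nc$, for all sufficiently small $\eps$.
\end{proposition}

\begin{proof}
We omit the superscript $\eps$. By Lemma~\ref{lem:discount}, $\Gamma:=\sup_\Nc(\Lambda-F)$ is finite and nonnegative. Since $\Lambda-F$ is translation invariant, we can choose $\lambda$ with $F(\lambda)=0$ and $\Lambda(\lambda)\ge\Gamma-1$. We run $\beta^*$ from $\lambda$. Set $\eta:=c/128$ and $b:=1+1/\kappa$. In Steps 1 and 2, the constants $C$ depend only on $\kappa$.

\medskip\noindent
\emph{Step 1: The leader escapes at linear speed.}
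We claim that
\begin{equation}\label{eq:escape}
\P\big(M_s\le4\eta s\text{ or }F_s\ge bs,\text{ for some }s\ge t\big)\le Ce^{-t/C},\qquad\text{for }t\ge0.
\end{equation}
By \eqref{eq:LW} and \eqref{eq:budget}, $\Lb^*W\le e^M/\kappa\le W/\kappa$. The maximal inequality for the supermartingale $e^{-s/\kappa}W_s$ bounds the probability of the second alternative by $e^{-t}$.

For the first alternative, note that $F_t\ge\Lambda(\xi_t)-\Lambda(\lambda)-1$. Therefore \eqref{eq:expdrift} gives
\[
\P(F_t\le16\eta t)\le e^\gamma e^{-\gamma ct/8}.
\]
For fixed $t$, let $\rho$ be the first time that $M$ reaches $8\eta t$. We have $\E[W_{t\wedge\rho}]\le1+te^{8\eta t}/\kappa$, and so
\[
\P(\rho>t,\ F_t>16\eta t)\le(1+t/\kappa)e^{-8\eta t}.
\]
Thus $\P(\rho>t)\le Ce^{-t/C}$. As all controls are nonnegative, the descendants of the leader at time $\rho$ dominate an uncontrolled BBM. By \eqref{eq:Bramson} with exponent $-a_0$, we deduce that $\P(M_t\le6\eta t)\le Ce^{-t/C}$. Following one line of descent of the leader at time $t$ and using a Gaussian tail bound, we obtain a bound of the same form for $\P(M_s\le4\eta s\text{ for some }s\in[t,t+1])$. Summing over $t,t+1,\dots$ proves \eqref{eq:escape}.

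\medskip\noindent
\emph{Step 2: The particles left behind do not catch up.}
Fix a large time $t_1$. A particle alive at time $t$ is called \emph{high} if its ancestral line has touched $0$ during $[0,t\wedge t_1]$, and \emph{low} otherwise. All initial positions are nonpositive, because $W(\lambda)=1$. Let $G_t$ be the mass of the low particles. For $t\le t_1$, let $N_t$ count the first visits to $0$ made by ancestral lines up to time $t$.

On $[0,t_1]$, the process $G+N$ starts from $1$ and, by \eqref{eq:budget}, has drift at most $1/\kappa$. Hence $\E[G_{t_1}+N_{t_1}]\le1+t_1/\kappa$. The number $n_1$ of high particles at time $t_1$ therefore satisfies
\begin{equation}\label{eq:n1}
\E[n_1]\le(1+t_1/\kappa)\,e^{t_1/2}.
\end{equation}
Define
\[
\tau:=\inf\big\{t\ge t_1:\ M_t\le4\eta t,\ \text{or }F_t\ge bt,\ \text{or }G_t\ge e^{2\eta t}\big\}.
\]
For $t_1\le t<\tau$, each low particle is at least $2\eta t$ behind the leader. By \eqref{eq:lag}, its control satisfies
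\[
\beta^*_i\le\frac{2+\kappa^{-1}+2\eps bt}{2\kappa\eta t}\le\eta,
\]
provided that $t_1$ is large and $\eps$ is small, both in terms of $\kappa$ only. Thus $e^{-\eta(t\wedge\tau)}G_{t\wedge\tau}$, for $t\ge t_1$, is a nonnegative supermartingale with mean at most $(1+t_1/\kappa)e^{-\eta t_1}\le C$. Its maximal inequality and \eqref{eq:escape} give
\begin{equation}\label{eq:tau}
\P(t\le\tau<\infty)\le Ce^{-t/C},\qquad\text{for }t\ge t_1,
\end{equation}
where $C$ does not depend on $t_1$. We now fix $t_1$, depending only on $\kappa$, so that also $\P(\tau<\infty)\le1/2$.

\medskip\noindent
\emph{Step 3: Removing the low particles.}
Let $\xi^{\rm h}$ be the configuration of the high particles. On $\{\tau>t_1\}$, it is nonempty, and $M(\xi^{\rm h}_t)=M_t$ for all finite $t\in[t_1,\tau]$. Equation \eqref{eq:HJB} says that
\[
\Lb^\beta\Lambda-\eps\Lambda\le\frac\kappa2|\beta|^2+c_\eps-\eps M,
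\]
with equality for $\beta=\beta^*$. Use the equality for $\xi$, and the inequality for $\xi^{\rm h}$ with the control that it inherits. The two populations have the same maximum, and the second spends no more energy than the first. Hence, with $Z_t:=\Lambda(\xi_t)-\Lambda(\xi^{\rm h}_t)$, the process $e^{-\eps t}Z_t$ is a local submartingale on $[t_1,\tau]$. On this interval,
\[
0\le Z_t\le\Gamma+F_t-M_t\le\Gamma+bt+\log2.
\]
So $e^{-\eps t}Z_t$ is bounded, and it tends to $0$ on $\{\tau=\infty\}$. Optional stopping and \eqref{eq:tau} yield
\[
\E[Z_{t_1}\1_{\tau>t_1}]\le\Gamma\,\P(t_1<\tau<\infty)+C.
\]

On $\{\tau>t_1\}$, inequality \eqref{eq:size} gives $\Lambda(\xi_{t_1})\le F_{t_1}+Cn_1+Z_{t_1}$. On $\{\tau=t_1\}$, we use $\Lambda(\xi_{t_1})\le F_{t_1}+\Gamma$. Finally, Jensen's inequality gives $\E[F_{t_1}]\le t_1/\kappa$ and, with \eqref{eq:expdrift}, $\Lambda(\lambda)\le\E[\Lambda(\xi_{t_1})]$. Combining these bounds with \eqref{eq:n1}, we arrive at
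\[
\Gamma-1\le\Lambda(\lambda)\le\Gamma\,\P(\tau<\infty)+C\le\frac\Gamma2+C,
\]
with $C$ independent of $\eps$. Since $\Gamma$ is finite, $\Gamma\le2C+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

\emph{Step 1: The ergodic system.}
For each $n$, the functions $\Lambda^\eps_n$ are uniformly Lipschitz and, by \eqref{eq:size}, locally uniformly bounded. By \eqref{eq:HJB}, their Laplacians are locally uniformly bounded. Interior $W^{2,p}$ and Schauder estimates \citep{GT01} then give local $C^{2,\alpha}$ bounds that are uniform in $\eps$. Along a diagonal subsequence, $\Lambda^\eps_n\to\Lambda_n$ in $C^2_{\rm loc}$ for every $n$.

The limit is convex, solves \eqref{eq:ergodic}, inherits the monotonicity properties of Lemma~\ref{lem:discount}, and satisfies
\[
\Lambda(\delta_0)=0,\qquad M\le\Lambda\le F+\Gamma_*.
\]
Let $\beta^*$ and $\Lb^*$ now refer to $\Lambda$. Both \eqref{eq:budget} and \eqref{eq:expdrift} pass to the limit. Run $\beta^*$ from $\delta_0$. By \eqref{eq:ergodic}, $\Lambda(\xi_t)-\kappa\Ec_t-ct$ is a local martingale, and the above bounds make it a true martingale. Therefore
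\begin{equation}\label{eq:gap}
\E[M_T-\kappa\Ec_T]=cT-\E\big[(\Lambda-M)(\xi_T)\big].
\end{equation}

\medskip\noindent
\emph{Step 2: A Lyapunov function.}
Set $V:=F^a-\Lambda$. Since $F\le aF^a+(1-a)M$ and $\Lambda\le F+\Gamma_*$,
\begin{equation}\label{eq:interp}
(1-a)(\Lambda-M)\le\Gamma_*+aV.
\end{equation}
It remains to bound $\E[V(\xi_T)]$ from above. As $\gamma\le a$, the function $e^{\gamma F^a}$ is an increasing concave function of $W^a$. By \eqref{eq:LW}, \eqref{eq:agamma} and \eqref{eq:budget},
\[
\Lb^*e^{\gamma F^a}\le\gamma e^{\gamma F^a}\Big(\frac c8+\frac1\kappa e^{a(M-F^a)}\Big)\le\gamma e^{\gamma F^a}\Big(\frac c8+\frac1\kappa e^{-\gamma V}\Big),
\]
where we used $M-F^a\le\min\{0,-V\}$. For two functions $f$ and $g$,
\[
\Lb^*(fg)=f\,\Lb^*g+g\,\Lb^*f+Df\cdot Dg+\frac12\sum_i\Delta_if\,\Delta_ig.
\]
For $f=e^{\gamma F^a}$ and $g=e^{-\gamma\Lambda}$, the last two terms are nonpositive. Using \eqref{eq:expdrift}, we obtain
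\[
\Lb^*e^{\gamma V}\le-\frac{\gamma c}8\,e^{\gamma V}+\frac\gamma\kappa.
\]
Since $V(\delta_0)=0$, localization and Fatou's lemma give $\E[e^{\gamma V(\xi_T)}]\le1+8/(c\kappa)$ for all $T$. By \eqref{eq:gap} and \eqref{eq:interp},
\[
cT-C\le\E[M_T-\kappa\Ec_T]\le U_\kappa(T)\le cT,
\]
which proves the remaining assertions of Theorem~\ref{thm:main}(ii). \qed

\section{Conclusion}

For binary BBM on the line, one critical price of kinetic energy separates two regimes. Above it, nearly optimal controls spend bounded energy and leave the front at Bramson's position. Below it, they spend energy at a linear rate, the value grows faster than the uncontrolled front, and its logarithmic delay disappears. The critical price is strictly below the entropic threshold. The gap comes from the term $w-\log(1+w)$ behind \eqref{eq:Fdrift}, which measures the loss due to births that the controller can neither trigger nor foresee.

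We have not determined the exact value of $\kappa_c$, the correction to $v_{\kappa_c}(T)$, or the rate at which $c(\kappa)$ vanishes as $\kappa\uparrow\kappa_c$. A version of Proposition~\ref{prop:Harnack} that is uniform near $\kappa_c$ would be a natural first step towards the last two questions.

\appendix

\section{Proof of Lemma~\ref{lem:stopping}}\label{app:stopping}

There is no control in this proof. By translation, assume that $W(\lambda)=1$. Let $\rho_k:=\inf\{t:W_t\le2^{-k}\}$. These times are finite because $W_t\to0$, and $W_{\rho_k}=2^{-k}$ because $W$ has no downward jumps. Put $k(t):=k$ for $\rho_k\le t<\rho_{k+1}$, and define
\[
\sigma:=\inf\big\{t\ge0:\ e^{M_t}\ge2^{-k(t)}/24\big\}.
\]

We first show that $\P(\sigma\ge\rho_1)\le1/2$. We may assume that $e^{M_0}<1/24$, since otherwise $\sigma=0$. Let $\theta:=\sigma\wedge\rho_1\wedge t$ and $G_s:=\sum_ie^{2X^i_s}$. By \eqref{eq:LW} with $a=2$,
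\[
\frac12\,\E\int_0^\theta G_s\,ds\le\E[G_\theta]\le\frac1{24}\,\E[W_\theta]=\frac1{24}.
\]
The bracket of $W$ is $\frac32\int_0^\cdot G_s\,ds$, so $\E[(W_\theta-1)^2]\le1/8$. Chebyshev's inequality gives $\P(\rho_1\le\sigma\wedge t)\le1/2$, and we let $t\to\infty$.

By the strong Markov property and translation, $\P(\sigma\ge\rho_k)\le2^{-k}$. Hence $\sigma<\infty$ and $\E[k(\sigma)]\le1$. As $M_\sigma\ge-\log24-k(\sigma)\log2$, we get
\[
\E[M_\sigma\1_{\sigma\le t}]\ge-\log48>-4,\qquad\text{for all }t.
\]

On $\{\sigma>t\}$, all particles have stayed below $0$ up to time $t$. The many-to-one formula gives, for a standard Brownian motion $B$,
\[
\E[W_t\1_{\sigma>t}]\le\sum_ie^{x_i}\,\P\big(x_i+B_s<0\text{ for all }s\le t\big)\le C_\lambda t^{-1/2}.
\]
If $t<\sigma<\rho_k$, then $W_t>2^{-k}$. Thus $\P(\sigma>t)\le2^{-k}+2^kC_\lambda t^{-1/2}$ for every $k$, and so $\P(\sigma>t)=O(t^{-1/4})$. By \eqref{eq:Bramson}, applied to one initial particle, the negative part of $M_t$ has $L^2$ norm $O(\log t)$. The Cauchy--Schwarz inequality gives $\liminf_t\E[M_t\1_{\sigma>t}]\ge0$, which completes the proof. \qed

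\section{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

\emph{Step 1: A supersolution without control.}
Write $\zeta:=z/\sqrt r$ and $\varphi(\zeta):=(1+\zeta^2)^{-3}$. For a constant $A>0$, define
\[
f(r,z):=\varphi(\zeta)+2A\big(s^{-1/2}-r^{-1/2}\big)\,z\,e^{-\zeta^2/2},\qquad g:=e^{-z}f.
\]
Then $f\ge\varphi>0$, $f(r,0)=1$, and
\[
e^z\Ac g=-\partial_rf+\frac12\partial_{zz}f+\frac3{2r}f-\frac3{2r}\partial_zf.
\]
The operator $-\partial_r+\frac12\partial_{zz}+\frac3{2r}$ annihilates $ze^{-z^2/(2r)}$. Hence
\[
r\,e^z\Ac g=\Big(\frac{24\zeta^2}{(1+\zeta^2)^2}-\frac32\Big)\varphi(\zeta)-A\zeta e^{-\zeta^2/2}-\frac32\partial_zf.
\]
The set where $24\zeta^2/(1+\zeta^2)^2\ge1/2$ is a compact subset of $(0,\infty)$. We can therefore fix a universal $A$ for which the first two terms add up to at most $-\varphi$. Moreover,
\[
|\partial_zf|\le s^{-1/2}\Big(|\varphi'(\zeta)|+2A|1-\zeta^2|e^{-\zeta^2/2}\Big)\le Cs^{-1/2}\varphi(\zeta).
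\]
Take $s$ so large that $Cs^{-1/2}\le\min\{1/10,1/z_*\}$. Then
\[
\Ac g\le0,\qquad-\tfrac{11}{10}\,g\le\partial_zg\le-\tfrac9{10}\,g,\qquad g\le e^{-9z/10},
\]
and $g\le2e^{-z}$ for $z\le z_*$.

\medskip\noindent
\emph{Step 2: A concave correction.}
Let $h:=\chi(g)$, where $\chi(y):=2y-y^{3/2}$. On $(0,1]$, we have $y\le\chi(y)\le2y$ and $\frac12\le\chi'\le2$, while $\chi(1)=1$. This gives (i) and (ii). Next,
\[
\Ac h=\chi'(g)\Ac g+\frac12\chi''(g)(\partial_zg)^2+\frac12\big(\chi(g)-g\chi'(g)\big)
\le\Big(-\frac38\cdot\frac{81}{100}+\frac14\Big)g^{3/2}\le-\frac{g^{3/2}}{20}.
\]
By Young's inequality,
\[
|b\,\partial_zh|\le\frac{11}5|b|\,g\le\frac{g^{3/2}}{20}+25\,b^2g^{1/2}.
\]
Since $g^{1/2}\le e^{-z/4}$, this proves (iii). \qed

\section{Proof of Lemma~\ref{lem:discount}}\label{app:discount}

\paragraph{Structure and bounds.}
Fix a control as a function of the noise. Then $M_t$ is convex and nondecreasing in the initial positions, and commutes with their common translation. The energy does not depend on these positions. Taking the supremum, $u^\eps$ has the same three properties. In particular, it is $1$-Lipschitz for the maximum norm, and its gradient is a probability vector wherever it exists.

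An added particle and its descendants can be left uncontrolled, so adding a particle does not decrease $u^\eps$. Hence $u^\eps(\lambda)\ge u^\eps(\delta_{M(\lambda)})=M(\lambda)+u^\eps(\delta_0)$. The upper bound on $u^\eps$ follows from \eqref{eq:apriori}.

By \eqref{eq:c}, $c_\eps\le c$. Given $\delta>0$, choose $t_0>0$ and a control with $\E[M_{t_0}-\kappa\Ec_{t_0}]\ge(c-\delta)t_0$. Iterating it indefinitely gives $\E[M_t-\kappa\Ec_t]\ge(c-\delta)t-C_\delta$ for all $t$. Thus $c_\eps\ge c-\delta-\eps C_\delta$, and $c_\eps\to c$.

\paragraph{Equation and regularity.}
By \eqref{eq:apriori} at the price $\kappa/2$, a control with infinite discounted energy has reward $-\infty$. The reward of any other control equals $\E\int_0^\infty e^{-\eps t}(\eps M_t\,dt-\kappa\,d\Ec_t)$. It is $1$-Lipschitz in the initial positions, uniformly in the control. The dynamic programming principle therefore follows from the pseudo-Markov property and the usual countable covering argument.

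Applied at the first branching time, this principle identifies $u^\eps_n$ with the value of a control problem in $\R^n$:
\[
u^\eps_n(x)=\sup_\beta\E\int_0^\infty e^{-(\eps+n/2)t}\Big(f_n(X_t)-\frac\kappa2|\beta_t|^2\Big)dt,\qquad
f_n(x):=\eps M(x)+\frac12\sum_{i=1}^nu^\eps_{n+1}(x,x_i),
\]
where $X_0=x$ and $dX^i=(\beta^i-1)dt+dB^i$. The function $f_n$ is Lipschitz. By the standard theory \citep{FS06}, $u^\eps_n$ is a viscosity solution of
\[
\frac12\sum_i\partial_{ii}u-\sum_i\partial_iu+\frac{|Du|^2}{2\kappa}-\Big(\eps+\frac n2\Big)u+f_n=0.
\]
As $u^\eps_n$ is Lipschitz, its Laplacian is locally bounded, so it belongs to $W^{2,p}_{\rm loc}\cap C^{1,\alpha}_{\rm loc}$ for $p<\infty$ and $\alpha<1$. The equation then shows that its Laplacian is locally H\"older continuous, and Schauder theory gives $u^\eps_n\in C^{2,\alpha}_{\rm loc}$ \citep{GT01}. Since $\sum_i\partial_iu^\eps_n=1$, the equation is \eqref{eq:HJB}. \qed

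\end{document}
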